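# On the Number of Switches in Satisficing Stabilization of Systems with and without Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisficing stabilization selects, in each period, a piecewise constant control which decreases a prescribed Lyapunov type function. This paper asks how many pieces are needed when no rate of decrease is imposed. For driftless systems whose brackets of length at most $k\ge3$ span the state space, $2k-4$ pieces suffice for every proper $C^2$ function with a nondegenerate minimum at the origin and no other critical point. No smaller number works for all such systems, while point-to-point steering can need exponentially many pieces. With drift there is no universal bound. For every nondecreasing function $\varphi$, a real polynomial system of degree 12 on $\mathbb R^{14}$ is constructed which is nilpotent, strongly controllable, small-time locally controllable and stabilizable by satisficing. Yet, for every small $\varepsilon$, some states arbitrarily near the origin can be driven to it within the ball of radius $\varepsilon$ only by controls which change sign more than $\varphi(1/\varepsilon)$ times in some unit of time.

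*Keywords:* Nonlinear systems with drift; Stabilization; Piecewise constant controls; Fast switching; Nilpotent Lie algebras.

## 1 Introduction

This paper concerns the number of control switches needed to stabilize a system

$$\Sigma:\qquad \dot x=f_0(x)+\sum_{i=1}^m f_i(x)u_i, \tag{1}$$

where $x\in\mathbb R^n$, $m<n$, the vector fields are smooth, and $f_0(0)=0$.

For nilpotent, strongly controllable systems, Michalska and Torres-Torriti [1] prescribe a function $V$ and a period $T$. In each period they search for a control with $s$ constant pieces which lowers $V$, and they call this search a *satisficing problem*. Their existence result only asks that $s$ be large enough. They also suggest that, because a whole set of end points is acceptable, the method might need fewer discontinuities than point-to-point steering. This raises the question of how large $s$ has to be.

Without drift, a function is usually decreased by following a Lie bracket with an iterated commutator of flows, as in [2]. For a nested bracket of length $k$ this takes $3\cdot2^{k-1}-2$ pieces. Another idea, used by Coron [3] and Sontag [4], is to travel along a path, retrace it, and perturb the resulting loop. That idea is the starting point of Section 4.

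With drift, every asymptotically controllable system can be stabilized by sampled feedback if the sampling rate may depend on the required accuracy [5]. A fixed rate is enough for a class of homogeneous systems [6]. On the other hand, Kawski [7] found a small-time locally controllable polynomial system which needs an unbounded number of switches as the time tends to zero. In his construction this number grows as a negative power of the time. Related obstructions to the use of slowly varying controls are studied in [8]. The author knows of no earlier example in which the required growth exceeds every power.

The contributions are the following.

- For driftless systems of step $k\ge3$, the worst-case number of pieces is shown to be exactly $2k-4$ (Theorem 1). The upper bound does not depend on $n$, $m$ or $V$. Since steering needs at least $n/m$ pieces, the saving suggested in [1] exists and can be exponential in $k$.

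- With drift, the required switching rate can exceed any prescribed function of the allowed overshoot (Theorem 2). This happens within one explicit family of fixed dimension and degree, with two real parameters, under the hypotheses of [1]. The lower bound holds for every time horizon and control amplitude. It counts sign changes, so it also applies to smooth controls.

- For these systems a stabilizing satisficing feedback exists, but no admissible choice of $V$ or $T$ keeps its number of pieces below a prescribed function of $1/\|x\|$ (Corollary 1).

## 2 Problem Definition and Assumptions

**Problem Definition.** *Determine how many constant pieces per period are needed to stabilize $\Sigma$ through the periodic decrease of a prescribed function $V$.*

The solution of $\Sigma$ from $x$ under the control $u$ is denoted by $x^o(t,x,u)$. Controls are piecewise continuous, and $\|u\|$ is the supremum norm. For a given $T>0$, the set $\mathcal P_s$ consists of the controls which are constant on each of $s$ equal subintervals of $[0,T]$. A scalar function *changes sign $S$ times* if it takes nonzero values of alternating sign at $S+1$ successive instants. The closed ball of radius $R$ is $B(0,R)$.

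The hypotheses below are invoked where needed. The first three correspond to those of [1].

**H1.** The $f_i$ are analytic and complete, and they generate a nilpotent Lie algebra.

**H2.** $\Sigma$ is strongly controllable: for every $T>0$, any state can be steered to any other in time at most $T$ by a piecewise constant control.

**H3.** $V$ is $C^2$, positive definite and proper, and $\|\nabla V(x)\|\ge\zeta\|x\|$ for some $\zeta>0$.

**H4.** $f_0=0$, and the brackets of $f_1,\dots,f_m$ of length at most $k$ span $\mathbb R^n$ at every point.

The system is called *small-time locally controllable* (STLC) if, for all $T,\varepsilon>0$, any two points of some neighbourhood of the origin are joined in time $T$ by a control with $\|u\|\le\varepsilon$.

**Definition 1.** A *satisficing feedback* for $V$, with period $T$, assigns to each state $x$ a control $\bar u(x)\in\mathcal P_{s(x)}$ so that:

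1. on each ball $B(0,R)$ one has $\|\bar u(x)\|\le C_R\|x\|$, and the resulting trajectories on $[0,T]$ stay in a bounded set;
2. the decrease $V(x)-V(x^o(T,x,\bar u(x)))$ has a positive lower bound on each compact subset of $\mathbb R^n\setminus\{0\}$.

In closed loop, $\bar u(x(jT))$ is applied on $[jT,(j+1)T)$.

**Remark 1.** The bound on the control is the one assumed in the stability theorem of [1]. That paper states its search in the coordinates of flows and asks for a decrease proportional to $\|x\|^2$. The lower bounds below therefore apply to its scheme as well. The existence results are claimed only in the sense of Definition 1.

The quadratic rate has to be dropped here. It would give exponential decay, so a linear function $p$ with $p\,Df_0(0)=0$ and $p f_i(0)=0$ for all $i$ would change by only $O(\|x(0)\|^2)$ along a whole trajectory. This is incompatible with convergence when $p\ne0$, and such a $p$ exists for every system considered below.

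## 3 Basic Facts and Preliminary Results

The first fact follows the stability argument of [1].

**Proposition 1.** *Under H3, a satisficing feedback drives every state to the origin, uniformly on bounded sets. Moreover, there is a $K$ such that $\|x(t)\|\le K\|x(0)\|$ for all $t\ge0$ whenever $x(0)$ is small.*

*Proof.* The sampled states stay in a compact sublevel set of $V$. By condition 2, they enter any smaller sublevel set of positive level after a bounded number of periods. Within a period, $\|\dot x\|\le K_1(\|x\|+\|x(jT)\|)$, so Gronwall's lemma gives $\|x(t)\|\le K_2\|x(jT)\|$. Finally, H3 makes the Hessian of $V$ at the origin positive definite, so $V$ is comparable to $\|x\|^2$ near the origin. ∎

If $f_0=0$, a piece of value $u$ and duration $t$ acts as $\exp(\sum_i tu_if_i)$. The states reachable from a point with $s$ pieces thus form a smooth image of an open subset of $\mathbb R^{ms}$. Steering to all states therefore requires

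$$s\ge n/m. \tag{2}$$

On the free nilpotent group of step $k$ with two generators, $n$ is of order $2^k/k$ by Witt's formula.

Two classical theorems will be used.

**Theorem A** (Klyachko [9]; see also [10, Ch. 8]). *For $k\ge3$, the degree $k$ part of the free Lie algebra on $\mathbb R^m$ contains the irreducible $GL_m$-module of every partition of $k$ with at most $m$ parts, other than $(k)$, $(1^k)$, $(2,2)$ and $(2,2,2)$.*

**Theorem B** (Kronecker). *If $1,\alpha_1,\alpha_2$ are linearly independent over $\mathbb Q$, the curve $\theta\mapsto(e^{i\theta},e^{i\alpha_1\theta},e^{i\alpha_2\theta})$ is dense in the three-dimensional torus.*

## 4 Feedback Design for Systems without Drift

In this section $k\ge3$, and a vector of $\mathbb R^m$ is identified with the corresponding combination of $f_1,\dots,f_m$.

**Proposition 2.** *Assume H3 and H4, and let $T,C,R>0$. There is a $c>0$ such that every $x\in B(0,R)$ admits a control $\bar u\in\mathcal P_{2k-4}$ with $\|\bar u\|\le C\|x\|$, whose trajectory stays in $B(0,R+1)$ and satisfies*

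$$V(x^o(T,x,\bar u))\le V(x)-c\|x\|^{2k}.$$

*Proof.* Put $j=k-2$. For $\mathbf X=(X_1,\dots,X_j)$ and $Y$, consider the $2j$ pieces which act as the time-one flows of

$$X_1,\ \dots,\ X_{j-1},\ X_j+\tau Y,\ -X_j,\ \dots,\ -X_1. \tag{3}$$

If $\mathbf X$ and $\tau Y$ are small, the trajectories from $B(0,R)$ stay in $B(0,R+1)$. For $\tau=0$ the end point is $x$. Its derivative at $\tau=0$ is the value at $x$ of

$$D(\mathbf X)Y=\exp(X_1)^*\cdots\exp(X_{j-1})^*\int_0^1\exp(tX_j)^*Y\,dt,$$

where the star denotes pull-back. The Taylor polynomial of degree $k-1$ in $\mathbf X$ is

$$\sum_{n_1+\dots+n_j\le k-1}\frac{\operatorname{ad}_{X_1}^{n_1}\cdots\operatorname{ad}_{X_j}^{n_j}Y\,(x)}{n_1!\cdots n_{j-1}!\,(n_j+1)!}. \tag{4}$$

Suppose that a covector $p$ annihilates (4) for all $\mathbf X$ and $Y$. The terms have different multidegrees, so $p$ annihilates each of them. The terms with all $n_i\le1$ show that $p$ vanishes on every bracket of length at most $k-1$ at $x$.

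Now consider the multilinear form

$$\beta(Z_1,\dots,Z_k)=p\big([Z_1,[Z_2,\dots,[Z_{k-1},Z_k]\dots]](x)\big).$$

For $i\le k-2$ it vanishes when $Z_i=Z_{i+1}$, by the term with $n_i=2$ and all other exponents equal to one. It also vanishes when $Z_{k-1}=Z_k$. Hence $\beta$ is alternating, and the Jacobi identity in the last three arguments gives $3\beta=0$. By H4, $p=0$.

Consequently, pairing (4) with a unit covector gives a nonzero polynomial. By compactness, its largest coefficient is bounded below in absolute value, uniformly in the covector and in $x\in B(0,R)$. Its maximum over $\|\mathbf X\|\le h\le1$, $\|Y\|=1$ is then at least a constant times $h^{k-1}$. The Taylor remainder is $O(h^k)$. So, for all small $h$, there are $\|\mathbf X\|\le h$ and $\|Y\|=1$ with

$$\nabla V(x)\,D(\mathbf X)Y(x)\le-c_1h^{k-1}\|x\|.$$

The second derivative in $\tau$ of the final value of $V$ is bounded by a constant $2K_1$. Take $h=\kappa\|x\|$ and $\tau=h^k$. For small $\kappa$ the change in $V$ is at most

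$$-c_1h^{2k-1}\|x\|+K_1h^{2k}=-(c_1/\kappa-K_1)h^{2k}\le-\kappa^{2k}\|x\|^{2k}.$$

The control is bounded by $4jh/T$, which is at most $C\|x\|$ for small $\kappa$. ∎

For the lower bound, let $m=k-1$ and let $\mathfrak g=L_1\oplus\dots\oplus L_k$ be the free nilpotent Lie algebra on $L_1=\mathbb R^m$. Give it the Euclidean norm inherited from the tensor algebra. For an $m\times s$ matrix $U$ with columns $X_1,\dots,X_s$, put

$$\gamma(U)=\log\big(e^{X_1}\cdots e^{X_s}\big)\in\mathfrak g.$$

**Proposition 3.** *There is a nonzero $x^*\in L_k$ with the following property. For each $M>0$ there is a $K_M$ such that*

$$|\langle x^*,\gamma(U)\rangle|\le K_M\|\gamma(U)\|^2$$

*whenever $s\le2k-5$ and $\|U\|\le M$.*

*Proof.* See Appendix A.

**Theorem 1.** *Let $k\ge3$ and $T>0$.*

*(a) Under H3 and H4 there is a satisficing feedback with $s(x)\equiv2k-4$.*

*(b) There is a system with $k-1$ inputs satisfying H1, H2 and H4 for which this number cannot be lowered. For any given bound on the controls, there are nonzero states arbitrarily near the origin from which no control on $[0,T]$ with at most $2k-5$ constant pieces, of any lengths, decreases $V=\frac12\|x\|^2$.*

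*Proof.* For (a), use at $x\neq0$ the control given by Proposition 2 with $R=\lceil\|x\|\rceil$.

For (b), identify $\mathfrak g$ with its simply connected group through the exponential map. Let $f_1,\dots,f_m$ be the left-invariant fields of the generators. H1 and H4 are clear, and H2 follows from Chow's theorem.

The state $x=\lambda x^*$ is central. A piecewise constant control therefore takes it to $x+\gamma(U)$, where the columns of $U$ are the control values multiplied by their durations. By Proposition 3,

$$V(x+\gamma)-V(x)=\lambda\langle x^*,\gamma\rangle+\tfrac12\|\gamma\|^2\ge\big(\tfrac12-|\lambda|K_M\big)\|\gamma\|^2,$$

which is nonnegative for small $\lambda$. ∎

## 5 A Family of Systems with Drift and its Analysis

Identify $\mathbb R^6$ with $\mathbb C^3$, and write $|p\wedge q|^2=\|p\|^2\|q\|^2-\langle p,q\rangle^2$ for the real inner product. For a unit vector $q$, the number $|p\wedge q|$ is the distance from $p$ to the line $\mathbb Rq$. Given $\alpha\in[1,2]^2$, let

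$$J=\operatorname{diag}(i,i\alpha_1,i\alpha_2),\qquad a=\tfrac1{\sqrt3}(1,1,1),\qquad b=\tfrac1{\sqrt3}(1,i,i).$$

The system has state $x=(\xi,v,w,z)\in\mathbb R^6\times\mathbb R^6\times\mathbb R\times\mathbb R$ and seven inputs:

$$\Sigma_\alpha:\qquad \dot\xi=v,\qquad \dot v=(u_1,\dots,u_6),\qquad \dot w=u_7,\qquad \dot z=P+Q, \tag{5}$$

$$P=|\xi\wedge a|^2\,|(v+\xi)\wedge J\xi|^2,\qquad Q=\|\xi\|^8\big(|\xi\wedge b|^2-w^2\|\xi\|^2\big).$$

Here $u_1=\ddot\xi_1$, where $\xi_1$ is the real part of the first complex coordinate.

As in Kawski's example [7], a nonnegative term competes with a term of higher degree. The cost $P$ vanishes when $\xi$ lies on the line $\mathbb Ra$, and also when $\xi$ decays at unit rate while rotating along $J$ at any speed. The term $Q$ is negative only when the direction of $\xi$ is within $|w|$ of the line $\mathbb Rb$. To lower $z$, one has to build up $\xi$ along $a$ and rotate it close to $b$ before it decays. The angle required is measured by

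$$\Theta(\varepsilon)=\inf\{|\theta|:\ |e^{\theta J}b\wedge a|\le6\varepsilon\}.$$

The variables $y=(\xi,v,w)$ form a linear system. In any given time, two equal pieces steer it between any two points, with values which are linear in those points. A control will be called a *loop* if it steers $y$ from $0$ to $0$. Its *increment* is the resulting change in $z$.

**Proposition 4.** *Let $1,\alpha_1,\alpha_2$ be independent over $\mathbb Q$, and let $T>0$. There is a nondecreasing function $c(\varepsilon)>0$, tending to infinity as $\varepsilon\to\infty$, with the following property. Every number in $[-c(\varepsilon),c(\varepsilon)]$ is the increment of a loop $u\in\mathcal P_s$, for some even $s$, with $\|u\|\le\varepsilon$.*

*Proof.* Let $I=[T/3,2T/3]$. Choose a smooth $w$ with compact support in $(0,T)$ such that $|\dot w|\le\varepsilon/4$, $0\le w\le w_0<1$, and $w=w_0>0$ on $I$. By Theorem B there is a $\theta^*$ with $|e^{\theta^*J}a\wedge b|<w_0$.

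Let $I_\delta$ be the $\delta$-neighbourhood of $I$. Take a smooth $\theta(t)$ which equals $\theta^*$ on $I$ and vanishes outside $I_\delta$. Take a smooth $0\le\chi\le1$ which equals one on $I_\delta$ and vanishes outside $I_{2\delta}$. Set

$$\xi(t)=\lambda\chi(t)e^{-t}e^{\theta(t)J}a.$$

On $I_\delta$ one has $\dot\xi+\xi=\dot\theta J\xi$, and elsewhere $\xi\in\mathbb Ra$. Thus $P\equiv0$, and the increment is at most

$$\lambda^{10}\Big[\big(|e^{\theta^*J}a\wedge b|^2-w_0^2\big)\int_Ie^{-10t}\,dt+4\delta\Big].$$

Fix $\delta<T/6$ so that this is negative. Then fix $\lambda>0$ so that the control is bounded by $\varepsilon/2$.

Replace this control by its averages on $s$ equal intervals, with $s$ even. Add the two-piece control which cancels the error in $y(T)$. The resulting loops converge uniformly to the smooth one as $s\to\infty$. Hence some loop $u^-\in\mathcal P_s$ has $\|u^-\|\le\varepsilon$ and a negative increment.

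The multiple $\mu u^-$ is a loop with increment

$$\mu^6\int P+\mu^{10}\int\|\xi\|^8|\xi\wedge b|^2-\mu^{12}\int w^2\|\xi\|^{10}.$$

For $0\le\mu\le1$ this takes every value between zero and the increment of $u^-$. The last integral must be positive, so the expression tends to $-\infty$ as $\mu\to\infty$.

Finally, take $u_7=0$ and let $(u_1,\dots,u_6)$ have the four values $\mu a,-\mu a,-\mu a,\mu a$. This is a loop with $\xi\in\mathbb Ra$, and its increment is a positive constant times $\mu^{10}$. One may now take $c(\varepsilon)$ to be half the supremum of the numbers $c$ for which all increments in $[-c,c]$ are attained with $\|u\|\le\varepsilon$. ∎

The next proposition shows that the rotation cannot be avoided.

**Proposition 5.** *Let $0<\varepsilon\le1/16$, and let $S\ge0$ be an integer with $(S+3)\pi\le\Theta(\varepsilon)$. Consider a trajectory of $\Sigma_\alpha$ on $[0,t^*]$ with $\xi(0)=0$, along which $\|\xi\|\le\varepsilon$ and $|w|\le\varepsilon$. If $u_1$ changes sign at most $S$ times on every subinterval of length at most one, then $z(t^*)\ge z(0)$.*

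*Proof.* See Appendix B.

It remains to make $\Theta$ large. This is done with two interlaced lacunary series, a classical device in Diophantine approximation.

**Proposition 6.** *For every nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$ there is an $\alpha\in[1,2]^2$ such that $1,\alpha_1,\alpha_2$ are independent over $\mathbb Q$ and*

$$\Theta(\varepsilon)\ge\big(\varphi(1/\varepsilon)+3\big)\pi\qquad\text{for }0<\varepsilon\le1/192.$$

*Proof.* Let $N_1=3$ and $N_2=9$, and choose powers of three with

$$N_{l+2}\ge8N_lN_{l+1}\big(\varphi(64N_{l+1})+4\big).$$

Put $\alpha_1=1+\sum_{l\text{ odd}}1/N_l$ and $\alpha_2=1+\sum_{l\text{ even}}1/N_l$.

Suppose that $c_1\alpha_1+c_2\alpha_2$ is an integer, where $c_1,c_2$ are integers. Extend $c_l$ with period two. Then $N_l\sum_{j>l}c_j/N_j$ is an integer which tends to zero, so it vanishes for large $l$. Subtracting consecutive tails gives $c_1=c_2=0$. This proves independence.

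Now suppose that $|e^{\theta J}b\wedge a|\le6\varepsilon$ and $|\theta|<(\varphi(1/\varepsilon)+3)\pi$. Since $a$ is real, each coordinate of $e^{\theta J}b$ has imaginary part at most $6\varepsilon$ in absolute value. Thus $|\sin\theta|$, $|\cos\alpha_1\theta|$ and $|\cos\alpha_2\theta|$ are at most $6\sqrt3\,\varepsilon$.

Let $q$ be the integer nearest to $\theta/\pi$. Using $|\sin\pi t|\ge2\operatorname{dist}(t,\mathbb Z)$ and $\alpha_j\le2$ gives

$$|q|\le\varphi(1/\varepsilon)+4,\qquad \operatorname{dist}\big(q\alpha_j-\tfrac12,\mathbb Z\big)\le9\sqrt3\,\varepsilon<16\varepsilon\quad(j=1,2). \tag{6}$$

Choose $l$ with $64N_l\le1/\varepsilon<64N_{l+1}$, and let $j$ have the parity of $l$. Then $\alpha_j$ is within $2/N_{l+2}$ of a fraction with the odd denominator $N_l$. Therefore

$$\operatorname{dist}\big(q\alpha_j-\tfrac12,\mathbb Z\big)\ge\frac1{2N_l}-\frac{2|q|}{N_{l+2}}\ge\frac1{4N_l}\ge16\varepsilon,$$

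which contradicts (6). ∎

**Theorem 2.** *For every nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$ there is an $\alpha\in[1,2]^2$ such that:*

*(a) $\Sigma_\alpha$ satisfies H1 and H2 and is STLC.*

*(b) For every $T>0$, $\Sigma_\alpha$ has a satisficing feedback for $V=\frac12\|x\|^2$.*

*(c) Let $0<\varepsilon\le1/192$. Suppose that a trajectory starts on the $z$-axis, satisfies $\|\xi\|\le\varepsilon$ and $|w|\le\varepsilon$ throughout, and ends with $z$ below its initial value. Then $u_1$ changes sign more than $\varphi(1/\varepsilon)$ times on some interval of length at most one.*

*Proof.* Take $\alpha$ from Proposition 6. Part (c) is Proposition 5 with $S=\lfloor\varphi(1/\varepsilon)\rfloor$.

(a) The fields are polynomial and triangular, hence complete. Give $v$ and $w$ weight 1, $\xi$ weight 2, and $z$ weight 23. Every $f_i$ lowers the weighted degree of polynomials, so brackets of length greater than 23 vanish. This proves H1.

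To join two states in time $T$, use two pieces on the first third of the interval to bring $y$ to zero. Use two pieces on the last third to bring $y$ to its target. On the middle third, use a loop whose increment makes the final value of $z$ correct. This proves H2. If both states are near the origin, the outer controls and the required increment are small, so Proposition 4 also gives STLC.

(b) On $[0,T/2]$, bring $y$ to zero with two pieces of size $O(\|y\|)$. This replaces $z$ by a value $z'$, and $|z'-z|=O(\|y\|^6)$ near the origin. Hence there is a $\rho_0>0$ such that $|z'|\le\|x\|$ for $\|x\|\le\rho_0$.

On $[T/2,T]$, apply Proposition 4 with horizon $T/2$. If $0<\|x\|\le\rho_0$, use a loop bounded by $\|x\|$ which lowers $|z'|$ by $\min\{|z'|,c(\|x\|)\}$. Then

$$\|x^o(T,x,\bar u)\|\le\max\{0,\ \|x\|-c(\|x\|)\}.$$

If $\|x\|>\rho_0$, use a loop with increment $-z'$. These loops can be chosen bounded on bounded sets, because $c(\varepsilon)\to\infty$. In both cases the loop has an even number $s$ of pieces, so the whole control lies in $\mathcal P_{2s}$. The conditions of Definition 1 follow. ∎

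**Corollary 1.** *For every nondecreasing $\psi:\mathbb R_+\to\mathbb R_+$ there is an $\alpha$ for which (a) and (b) hold, together with the following. Take any $T>0$, any $V$ satisfying H3, and any satisficing feedback for $V$. Then there is a $K$ such that, for every small $\rho>0$, some state satisfies*

$$\rho\le\|x\|\le K\rho\qquad\text{and}\qquad s(x)\ge\psi(1/\|x\|).$$

*Proof.* Apply Theorem 2 with $\varphi(t)=t\,\psi(t^2)$. By Proposition 1, the closed-loop trajectory from $y=0$, $z=\rho$ stays in $B(0,K\rho)$ and converges to the origin.

Let $t_0=\inf\{t:z(t)<\rho\}$. Choose $t^*>t_0$ such that $z(t^*)<\rho$ and $(t_0,t^*]$ contains no sampling instant. All states sampled up to time $t^*$ have norm between $\rho$ and $K\rho$.

A unit interval meets at most $2+1/T$ periods. By (c), one of these sampled states therefore has

$$s(x)\ge\frac{\varphi(1/(K\rho))}{2+1/T}.$$

For small $\rho$ this is at least $\psi(1/\rho)$, and hence at least $\psi(1/\|x\|)$. ∎

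**Remark 2.**

- If $\|u\|\le1$, a trajectory from the origin of duration $T\le1/192$ has $\|\xi\|,|w|\le T$. Reaching any point with $z<0$ then takes more than $\varphi(1/T)$ sign changes. The phenomenon found in [7] can thus be arbitrarily severe in fixed dimension and degree.

- The cost comes from stability. Multiples of two fixed loops give every increment, so a fixed $s$ steers every state of $\Sigma_\alpha$ to the origin in one period. By (c), such a feedback is not Lyapunov stable when $\varphi$ is unbounded.

- In [1] the fields are also assumed linearly independent, with a Lie algebra of dimension at least $n+1$. Both conditions hold here. Independence is clear from (5). The algebra has rank $n$ at the origin by H2, and it contains the nonzero field $f_0$, which vanishes there.

## 6 Satisficing Controls for a Chained System

The number $2k-4$ is a worst case, and the construction (3) may do much better on a particular system. Consider

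$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_{i+1}=x_iu_1\quad(2\le i<n),$$

with $T=2$ and $V=\frac12\|x\|^2$. The two pieces $(h,\tau)$ and $(-h,0)$ take $x$ exactly to $x+\tau d(h)$, where

$$d(h)=\Big(0,\ 1,\ \frac{-h}{2!},\ \dots,\ \frac{(-h)^{n-2}}{(n-1)!}\Big).$$

If $(x_2,\dots,x_n)\neq0$, the polynomial $\langle x,d(h)\rangle$ is nonzero for some $|h|\le\|x\|$. The choice $\tau=-\langle x,d\rangle/\|d\|^2$ then lowers $V$ by $\langle x,d\rangle^2/(2\|d\|^2)$. Otherwise the constant control $(-x_1/2,0)$ reaches the origin. One switch per period thus decreases $V$ in every dimension, whereas by (2) steering needs at least $n/2$ pieces.

## 7 Conclusions

Without drift, satisficing replaces a number of pieces governed by the dimension with one governed by the step. For step $k\ge3$, the worst-case number is $2k-4$.

With drift, nilpotency, strong controllability and small-time local controllability together give no bound on the switching rate needed for a prescribed overshoot, even in fixed dimension and degree. Changing the Lyapunov type function or using smooth controls does not remove this obstruction.

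The examples have seven inputs and specially chosen irrational coefficients. The possible growth for single-input systems, and for systems with rational coefficients, is not determined here.

## Appendix A. Proof of Proposition 3

Write $\gamma_i$ for the component of $\gamma$ in $L_i$. If $k=3$, then $s=1$ and $\gamma_3=0$, so any nonzero $x^*\in L_3$ will do. Let $k\ge4$. Adding zero columns to $U$, assume that $s=2k-5$. Then $s$ is odd and $s\ge m$.

*Choice of $x^*$.* Since $m=k-1$, the module of the partition $(2,1^{k-2})$ is $\det\otimes\,\mathbb R^m$. By Theorem A and complete reducibility, there is a surjective linear map $\Pi:L_k\to\mathbb R^m$ such that

$$\Pi(G\cdot X)=\det(G)\,G\,\Pi(X).$$

By continuity this holds for every $m\times m$ matrix $G$. Let $x^*\in L_k$ represent the first coordinate of $\Pi$.

Take a singular value decomposition $U=O\Lambda\Omega$. Here $O$ is orthogonal, $\Lambda=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_m)$, and $\Omega$ has orthonormal rows $\omega_1,\dots,\omega_m\in\mathbb R^s$. One has $\gamma(GU)=G\cdot\gamma(U)$, and $\gamma(\Omega)$ is bounded. Therefore

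$$|\langle x^*,\gamma(U)\rangle|\le K\,\sigma_1^2\sigma_2\cdots\sigma_{k-1}. \tag{A.1}$$

*The first two layers.* Let $\mathbf 1=(1,\dots,1)^T$, and let $A$ be the $s\times s$ matrix with $A_{pq}=\operatorname{sgn}(q-p)$. Then $\gamma_1=U\mathbf1$, and $\gamma_2=\frac12UAU^T$ as a tensor. It follows that

$$\sigma_p|\omega_p\mathbf1|\le\|\gamma\|,\qquad\sigma_p\sigma_q|\omega_pA\omega_q^T|\le2\|\gamma\|. \tag{A.2}$$

The skew form $A$ is nondegenerate on $\mathbf1^\perp$. Indeed, suppose that $\eta\perp\mathbf1$ and $A\eta\in\mathbb R\mathbf1$. Subtracting consecutive coordinates of $A\eta$ gives $\eta_p+\eta_{p+1}=0$. Since $s$ is odd, $\eta_1=\sum_p\eta_p=0$, so $\eta=0$.

Let $1\le i\le j\le m$ and $i+j\ge s$. Subspaces of dimensions $i$ and $j$ in the $(s-1)$-dimensional space $\mathbf1^\perp$ cannot be orthogonal for $A$. Hence

$$\max_{q\le j}|\omega_q\mathbf1|+\max_{p\le i,\ q\le j}|\omega_pA\omega_q^T|$$

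never vanishes. By compactness it has a positive lower bound independent of $\Omega$. By (A.2), either $\sigma_j$ or $\sigma_i\sigma_j$ is at most a constant times $\|\gamma\|$. Since $\sigma_i\le M$, in both cases

$$\sigma_i\sigma_j\le K'_M\|\gamma\|. \tag{A.3}$$

*Conclusion.* Apply (A.3) to the pairs $(k-3,\,k-2)$ and $(\max\{1,k-4\},\,k-1)$. These account for four of the $k$ factors in (A.1), and the remaining factors are at most $M$. ∎

## Appendix B. Proof of Proposition 5

Put $r=\|\xi\|$, and extend $\xi$, $r$ and $P$ by zero to negative times. Let $E$ be the set of $t\in[0,t^*]$ at which $r>0$ and $|\xi\wedge b|\le2\varepsilon r$. Since $|w|\le\varepsilon$,

$$Q\ge\varepsilon^2r^{10}(3-4\cdot\mathbf 1_E). \tag{B.1}$$

The main step is to show that

$$r(t)^{10}\le4\int_{t-1}^tP+\tfrac12\,r(t-1)^{10}\qquad\text{for }t\in E. \tag{B.2}$$

Fix $t\in E$ and put $r_0=r(t)$. One may assume that $4\int_{t-1}^tP\le r_0^{10}$, since otherwise (B.2) holds. As $r_0\le\varepsilon$, this gives

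$$\int_{t-1}^tP\le\tfrac14\varepsilon^4r_0^6. \tag{B.3}$$

Replacing $b$ by $-b$ changes neither $Q$ nor $\Theta$. So one may also assume that

$$\|\xi(t)-r_0b\|\le\sqrt2\,|\xi(t)\wedge b|\le3\varepsilon r_0.$$

Let $[t_1,t]$ be the largest subinterval of $[t-1,t]$ ending at $t$ on which

$$r\ge r_0/2,\qquad|\xi\wedge a|\ge\varepsilon r_0. \tag{B.4}$$

Both inequalities are strict at $t$, because $|b\wedge a|=\sqrt8/3$. Also $t_1>0$, because $\xi(0)=0$.

*The trajectory follows the rotation.* On $[t_1,t]$ write $v+\xi=\nu J\xi+d$ with $d\perp J\xi$. Since $\|J\xi\|\ge r$, (B.4) gives $P\ge\frac14\varepsilon^2r_0^4\|d\|^2$. By (B.3) and the Cauchy–Schwarz inequality,

$$\int_{t_1}^t\|d\|\le\varepsilon r_0.$$

Let $\theta(\tau)=\int_t^\tau\nu$. The derivative of $e^{\tau-t}e^{-\theta(\tau)J}\xi(\tau)$ is $e^{\tau-t}e^{-\theta(\tau)J}d(\tau)$, which has norm at most $\|d(\tau)\|$. Hence, on $[t_1,t]$,

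$$\xi(\tau)=r_0e^{t-\tau}\big(e^{\theta(\tau)J}b+\delta(\tau)\big),\qquad\|\delta(\tau)\|\le4\varepsilon\le\tfrac14. \tag{B.5}$$

*The angle is limited by the sign changes.* The first real coordinate of $e^{\theta J}b$ is $\pm\cos\theta/\sqrt3$, and $1/\sqrt3>1/4$. Suppose that $|\theta|$ reaches $(S+3)\pi$. Going backwards from $t$, consider the first instants at which $|\theta|$ equals $0,\pi,\dots,(S+3)\pi$.

By (B.5), $\xi_1$ alternates in sign at these $S+4$ instants. Its derivative then alternates in sign at $S+3$ intermediate instants, and $u_1=\ddot\xi_1$ does so at $S+2$ instants. This gives $S+1$ sign changes within unit time, contrary to the hypothesis. Therefore $|\theta|<(S+3)\pi\le\Theta(\varepsilon)$ on $[t_1,t]$.

*The trajectory stays away from the line $\mathbb Ra$.* By the definition of $\Theta$, one has $|e^{\theta J}b\wedge a|>6\varepsilon$ on $[t_1,t]$. Then (B.5) gives

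$$|\xi(\tau)\wedge a|>2\varepsilon r_0,\qquad r(\tau)\ge\tfrac34r_0e^{t-\tau}.$$

Both inequalities in (B.4) are thus strict at $t_1$, so $t_1=t-1$. It follows that $r(t-1)\ge\frac34e\,r_0>2r_0$, which proves (B.2).

*Conclusion.* Integrating (B.2) over $E$ gives

$$\int_Er^{10}\le4\int_0^{t^*}P+\tfrac12\int_0^{t^*}r^{10}.$$

Together with (B.1), this yields

$$z(t^*)-z(0)=\int_0^{t^*}(P+Q)\ge(1-16\varepsilon^2)\int_0^{t^*}P+\varepsilon^2\int_0^{t^*}r^{10}\ge0.\qquad∎$$

## References

[1] H. Michalska, M. Torres-Torriti, A geometric approach to feedback stabilization of nonlinear systems with drift, Systems Control Lett. 50 (2003) 303–318; arXiv:2602.15370.

[2] M. Motta, F. Rampazzo, Asymptotic controllability and Lyapunov-like functions determined by Lie brackets, SIAM J. Control Optim. 56 (2018) 1508–1534.

[3] J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, Math. Control Signals Systems 5 (1992) 295–312.

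[4] E. D. Sontag, Control of systems without drift via generic loops, IEEE Trans. Automat. Control 40 (1995) 1210–1219.

[5] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin, Asymptotic controllability implies feedback stabilization, IEEE Trans. Automat. Control 42 (1997) 1394–1407.

[6] L. Grüne, Homogeneous state feedback stabilization of homogeneous systems, SIAM J. Control Optim. 38 (2000) 1288–1308.

[7] M. Kawski, Control variations with an increasing number of switchings, Bull. Amer. Math. Soc. 18 (1988) 149–152.

[8] K. Beauchard, F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, J. Differential Equations 264 (2018) 3704–3774.

[9] A. A. Klyachko, Lie elements in the tensor algebra, Siberian Math. J. 15 (1974) 914–920.

[10] C. Reutenauer, Free Lie Algebras, Oxford University Press, 1993.
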